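\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Being Robust (for Gaussian Mixtures) Costs One Power of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Gaussian in $d$ dimensions can be learned efficiently from about $d^2$ samples, with or without a small constant fraction of outliers. For a mixture of $k$ arbitrary Gaussians, the best efficient algorithms use $d^{O(k)}$ samples, and the correct exponent was not known even for two components and clean data. We determine it for every fixed $k\ge2$. We give a polynomial time algorithm that learns any such mixture in total variation distance from $O(d^k\log d)$ clean samples, and one that uses $O(d^{k+1}\log d)$ samples and tolerates a fraction of corruptions independent of the dimension. Both depend polynomially on the accuracy, and neither makes any assumption on weights, separation or condition numbers. Both exponents are matched by statistical query lower bounds, the second for every constant corruption rate, however small. For two components and clean data, the dependence on the dimension is information-theoretically optimal up to the logarithm.
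\end{abstract}

\section{Introduction}

A robust estimator is meant to keep working when its model is only approximately correct. Until 2016, the known estimators with dimension-independent guarantees needed exponential time. Polynomial time algorithms were then found in \cite{DKK16,LRV16}, and attention turned to how much data such algorithms need. For a single Gaussian, Diakonikolas, Kamath, Kane, Li, Moitra and Stewart \cite{DKK17} gave the best possible answer. Their filter learns the covariance from $\widetilde O(d^2)$ samples, which is necessary even with clean data and unlimited time. As far as the dimension is concerned, efficiency and robustness are both free.

The next model one would like to understand is a mixture of $k$ Gaussians. With unlimited time little changes: $\widetilde\Theta(kd^2)$ samples are necessary and sufficient, with or without corruptions \cite{ABH18}. Efficient algorithms appear to need more. This suggests the following question.

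\begin{quote}
How many samples does a polynomial time algorithm need to learn a mixture of $k$ arbitrary Gaussians, and how many more does it need in order to be robust?
\end{quote}

\subsection{Learning Mixtures of Gaussians}

Mixtures with a fixed number of components were first learned in polynomial time in \cite{KMV10,MV10,BS10}. Robust algorithms came a decade later, for two components of equal weight \cite{Kan21}, for $k$ components under mild conditions \cite{LM21}, and in full generality in the work of Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala \cite{BDJ22}. The last of these uses $d^{O(k)}$ samples. It estimates moment tensors in Frobenius norm, which takes about $d^\ell$ samples for a tensor of order $\ell$. Its clustering step was later replaced by a spectral one that needs only $\widetilde O(d^2)$ samples \cite{DKL23}.

In the other direction, Diakonikolas, Kane and Stewart \cite{DKS17} constructed a mixture of $k$ ``parallel pancakes'' whose first $2k-1$ moments agree with those of a standard Gaussian. It forces statistical query (SQ) algorithms to use the equivalent of $d^{k-o(1)}$ samples. There is similar evidence against sum-of-squares algorithms \cite{DKPP24}. Upper bounds with the right exponent were known in special cases with clean data. These include two components with a common covariance \cite{DDW21}, distributions with a single non-Gaussian direction \cite{DH22}, and location mixtures \cite{HC26}. For two arbitrary components, Hardt and Price \cite{HP15} found optimal rates for the parameters, but their bound for total variation distance is a large polynomial in $d$.

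\subsection{Our Results}

We show first that, with clean data, the parallel pancakes are the hardest instance. For $k\ge2$, every mixture of $k$ Gaussians can be learned in polynomial time from $O(d^k\log d)$ samples. In particular, up to a logarithm, two arbitrary Gaussians need no more samples than one.

Second, we give a robust algorithm that uses $O(d^{k+1}\log d)$ samples. As in \cite{BDJ22}, it outputs a mixture of $k$ Gaussians, and its error is a fixed power of the corruption rate. Its main component is a new filter, which estimates the first $2k$ moments in every direction from far fewer samples than there are moments.

Third, we show that SQ algorithms cannot avoid the extra factor of $d$. An arbitrarily small constant fraction of outliers lets the pancakes match two more moments. So the conclusion of \cite{DKK17}, that robustness costs no additional samples, is special to $k=1$.

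\begin{center}
\begin{tabular}{l|c|c|c}
 & unlimited time & efficient, clean data & efficient, robust\\ \hline
$k=1$ & $d^2$ & $d^2$ & $d^2$ \cite{DKK17}\\
$k\ge2$ & $d^2$ \cite{ABH18} & $d^k$ & $d^{k+1}$
\end{tabular}
\end{center}

Our results are about the exponent of the dimension. The exponent of the accuracy is a constant depending on $k$ that we do not optimize, and we do not claim that the algorithms are practical. Our adversary corrupts the distribution, whereas the adversary of \cite{DKK17} may inspect the sample. Lower bounds above $d^2$ are proved only in the SQ model.

\section{Formal Framework}\label{sec:prelims}

\noindent{\bf Notation.} The number $k$ is fixed. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line, and $\poly(\cdot)$ may also depend on $k$. Error parameters are at most $1/2$ and size parameters are at least $2$, so constant factors can be absorbed into their powers. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Running time counts real arithmetic operations, and eigendecompositions are treated as exact.

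Let $N=\cN(0,I)$, and let $\cP_m$ be the polynomials on $\R^d$ of degree at most $m$. For polynomials we put $\ip pq=\E_N[pq]$, $\|p\|^2=\ip pp$ and $\sigma(p)=\|p-\E_Np\|$. The univariate orthonormal Hermite polynomials are $h_0,h_1,\dots$. Let $\cQ_m$ consist of those sums $q$ of squares of elements of $\cP_m$ that have $\E_Nq=1$. If $H(x)$ lists the orthonormal Hermite basis of $\cP_m$, then
$$\cQ_m=\{H^TQH:\ Q\succeq0,\ \tr Q=1\}.$$
Gaussian hypercontractivity gives $\|p^2\|\le3^m\|p\|^2$ for $p\in\cP_m$, so $\|q\|\le3^m$ for $q\in\cQ_m$. For a symmetric matrix $A$, let $p_A(x)=x^TAx-\tr A$.

\medskip\noindent{\bf Robust Learning.} The target is $M=\sum_{j=1}^kw_jG_j$, where $G_j=\cN(\mu_j,\Sigma_j)$ and $\Sigma_j\succ0$. We write $\Delta_j=\Sigma_j-I$.

\begin{definition}
Samples from $M$ are \emph{$\eta$-corrupted} if they are drawn independently from some distribution $F$ with $\dtv(F,M)\le\eta$. They are \emph{clean} if $F=M$.
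\end{definition}

This includes Huber's model, in which $F=(1-\eta)M+\eta E$ for an arbitrary distribution $E$. Our algorithms reduce the general case to the following one.

\begin{definition}
For $K\ge2$, the mixture $M$ is \emph{$K$-bounded} if $w_j\ge1/K$, $\|\mu_j\|_2\le K$ and $\|\Delta_j\|_F\le K$ for all $j$.
\end{definition}

The components of a bounded mixture may be nearly singular. Even so, the mixture is dominated by $N$ on polynomials of low degree.

\begin{lemma}\label{lem:compare}
There is $B=K^C$ such that $\E_M[p^2]\le B^2\|p\|^2$ for every $K$-bounded $M$ and every $p\in\cP_{2k+2}$.
\end{lemma}

The letter $B$ will always denote this quantity. Finally, we recall the model for our lower bounds \cite{FGR17}.

\begin{definition}
Given $\phi:\R^d\to[0,1]$ with $\pi=\E_F\phi$, the oracle $\mathrm{VSTAT}(t)$ returns any number within $\max\{1/t,\sqrt{\pi(1-\pi)/t}\}$ of $\pi$.
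\end{definition}

This is the accuracy of an average of $t$ samples, so $t$ plays the role of the sample size.

\section{Efficient Learning of Mixtures with the Optimal Exponent}\label{sec:main}

We begin with the robust algorithm, since the algorithm for clean data calls it as a subroutine.

\begin{theorem}\label{thm:robust}
For every $k\ge1$ there are a constant $C$ and an algorithm with the following guarantee. Let $M$ be any mixture of $k$ Gaussians on $\R^d$, let $0<\eps\le1/2$, and let $\eta\le\eps^C$. Given $\eps$ and
$$n=d^{k+1}\log(2d)/\eps^{C}$$
$\eta$-corrupted samples from $M$, the algorithm runs in time $\poly(n)$. With probability at least $9/10$, it returns a mixture $\widehat M$ of at most $k$ Gaussians with $\dtv(\widehat M,M)\le\eps$.
\end{theorem}

With clean data we save one power of the dimension.

\begin{theorem}\label{thm:clean}
If $k\ge2$ and the samples are clean, the same guarantee can be achieved with $n=d^{k}\log(2d)/\eps^{C}$.
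\end{theorem}

Neither exponent can be lowered in the SQ model. Part (i) of the next theorem is essentially due to \cite{DKS17}. The case $k=1$ of part (ii) is close to their bound for robust covariance estimation.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\eta,\beta\in(0,1)$. There is $c_0>0$ such that the following holds for all large $d$. No algorithm that makes at most $2^{d^{c_0}}$ queries to $\mathrm{VSTAT}(t)$ learns every mixture of $k$ Gaussians to total variation distance $0.4$ with probability $1/2$, if either
\begin{itemize}
\item[(i)] the distribution is clean and $t\le d^{k-\beta}$, or
\item[(ii)] the distribution is $\eta$-corrupted in Huber's model and $t\le d^{k+1-\beta}$.
\end{itemize}
\end{theorem}

Our algorithms follow the outline of \cite{BDJ22}. We separate the components and recurse when this is possible. Otherwise we reduce to a subspace whose dimension does not depend on $d$, and there we run the algorithm of \cite{MV10}. That step uses so few samples that, with good probability, none of them is corrupted. The exponents come from two new ingredients in the reduction.

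The first is that $2k$ moments suffice to \emph{find} the subspace, although they do not determine the mixture. A univariate mixture of $k$ Gaussians that shares $2k$ moments with $\cN(0,1)$ equals $\cN(0,1)$. So in any direction where these moments look Gaussian, every component has mean $0$ and variance $1$. Two things can escape this test. One is a correlation between such a direction and other directions. The other is a part of $\Delta_j$ that is spread over many tiny eigenvalues. Both enter the fourth moments as squares, so they cannot cancel between components.

The second ingredient is that we never estimate a moment tensor in Frobenius norm. We compute a polynomial $g$ of bounded norm that imitates the density of $M$ relative to $N$ on certain tests. Since its norm is bounded, $g$ depends noticeably on only a few directions. With $d^m\log d$ samples we can control the squares of polynomials of degree $m$. For clean data this controls all moments of order up to $2m$, so $m=k$ is enough. With outliers we obtain only a one-sided inequality. It still determines the moments of order less than $2m$, so $m=k+1$ is enough.

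Section~\ref{sec:filter} describes these steps, and Appendix~\ref{app} contains the remaining proofs.

\section{Filtering}\label{sec:filter}

We use the weighted form of the filter of \cite{DKK16,DKK17}. Couple $n$ corrupted samples $x_1,\dots,x_n$ with $n$ clean ones, and let $S$ be the empirical distribution of the clean ones. With probability $0.99$ the two lists differ in at most $100\eta n$ positions, which we call outliers. We assume that this event holds.

We maintain weights $u_i\in[0,1]$, initially $1$, and the measure $P=\frac1n\sum_iu_i\delta_{x_i}$. To \emph{filter} with a score $\tau\ge0$ is to multiply each $u_i$ by $1-\tau(x_i)/\tau_{\max}$, where $\tau_{\max}$ is the largest score of a point with positive weight. We call this step \emph{safe} if $\int\tau\,dP>2\,\E_S\tau$.

\begin{lemma}\label{lem:safe}
There can be at most $n$ safe steps. After any sequence of them, $P=P_{\rm in}+P_{\rm out}$, where $P_{\rm in}\le S$, the mass of $S-P_{\rm in}$ is at most $200\eta$, and the mass of $P_{\rm out}$ is at most $100\eta$.
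\end{lemma}
\begin{proof}
Each step sets a weight to zero. It removes total mass $\int\tau\,dP/\tau_{\max}$, of which at most $\E_S\tau/\tau_{\max}$ comes from inliers. So the inliers lose less than the outliers, and the outliers have at most $100\eta$ to lose.
\end{proof}

\subsection{Robust Moment Estimation}

The following definition makes precise the sense in which $g$ imitates the density of $M$.

\begin{definition}\label{def:summary}
A \emph{$\delta$-summary} of a $K$-bounded mixture $M$ is a polynomial $g\in\cP_{2k+2}$ with $\E_Ng=1$ and $\|g\|\le3B$ such that
\begin{itemize}
\item[(i)] $|\E_M[(v\cdot x)^i]-\ip g{(v\cdot x)^i}|\le\delta$ for every unit vector $v$ and every $i\le2k$, and
\item[(ii)] $\E_M[p^2]\le\ip g{p^2}+\delta\|p\|^2$ for every $p\in\cP_2$.
\end{itemize}
\end{definition}

Note that the bound on $\|g\|$ depends on neither $d$ nor $\delta$.

\begin{proposition}\label{prop:summary}
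Let $M$ be $K$-bounded and let $\eta\le(\delta/K)^C$. With probability $9/10$, a $\delta$-summary can be computed in polynomial time from $d^{k+1}\log(2d)(K/\delta)^C$ $\eta$-corrupted samples. If $k\ge2$, then $d^{k}\log(2d)(K/\delta)^C$ clean samples also suffice.
\end{proposition}

Algorithm~\ref{alg:moment} proves the first claim. It looks for a sum of squares $q$ whose empirical mean exceeds its Gaussian mean by many Gaussian \emph{standard deviations}. We have $2B\sigma(q)=\max_{g_0}\ip{g_0}q$, where $g_0$ ranges over the elements of $\cP_{2m}$ with $\E_Ng_0=0$ and $\|g_0\|\le2B$. The minimax theorem therefore gives
\begin{equation}\label{eq:minimax}
\max_{q\in\cQ_m}\Big\{\int(q-1)\,dP-2B\sigma(q)\Big\}
=\min_{g_0}\max_{q\in\cQ_m}\Big\{\int(q-1)\,dP-\ip{g_0}q\Big\}.
\end{equation}
Both sides are semidefinite programs of size $d^{O(m)}$. When the left side supplies no score, the right side supplies the summary.

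\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input:} samples $x_1,\dots,x_n$ and parameters $K,\xi$. Put $m=k+1$.
\State Give weight zero to every point of norm more than $Kn$.
\Loop
\State Solve both sides of (\ref{eq:minimax}) to additive accuracy $\xi/2$, obtaining $q$ and $g_0$.
\If{$\int(q-1)\,dP>2B\sigma(q)+2\xi$} filter with the score $|q-1|$.
\Else{} \Return $g=1+g_0$.
\EndIf
\EndLoop
\end{algorithmic}
\caption{Filter for the moments of a bounded mixture}\label{alg:moment}
\end{algorithm}

\subsection{From Moments to Parameters}

Given a summary $g$, we take the large eigenvectors of the $d\times d$ matrix $\E_N[\nabla g\nabla g^T]$ and of the $d^2\times d^2$ matrix $\E_N[\nabla^4g]$. Reducing the dimension through the influential directions of low-degree polynomials is a familiar step in supervised learning; see for example \cite{DIKZ25}. Here these eigenvectors nearly span all the parameters, which leads to the following guarantee.

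\begin{proposition}\label{prop:bounded}
Let $M$ be $K$-bounded and let $\eta\le(\zeta/K)^C$. There is a polynomial time algorithm that takes $d^{k+1}\log(2d)(K/\zeta)^C$ $\eta$-corrupted samples. With probability at least $(\zeta/K)^C$ it returns a probability vector $\widehat w$, vectors $\widehat\mu_j$ and symmetric matrices $\widehat\Sigma_j$ with
$$|\widehat w_j-w_j|,\quad\|\widehat\mu_j-\mu_j\|_2,\quad\|\widehat\Sigma_j-\Sigma_j\|_F\ \le\ \zeta\qquad\text{for all }j.$$
If $k\ge2$, then $d^{k}\log(2d)(K/\zeta)^C$ clean samples also suffice.
\end{proposition}

The success probability is small, but it does not depend on $d$, so we can afford to repeat.

\subsection{Splitting or Normalizing}

Call a set $\Omega\subseteq\R^d$ a \emph{$\lambda$-split} of $M$ if there is a nonempty proper subset $J\subset\{1,\dots,k\}$ with $G_j(\Omega)\ge1-\lambda$ for $j\in J$ and $G_j(\Omega)\le\lambda$ for $j\notin J$. The next statement comes from a second filter. It is a variant of the partial clustering algorithm of \cite{DKL23}, and we include a proof in the form we need.

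\begin{proposition}\label{prop:split}
Suppose that $w_j\ge\lambda$ for all $j$ and that $\eta\le\lambda^C$. There is a polynomial time algorithm that takes $d^2\log(2d)/\lambda^C$ $\eta$-corrupted samples and, with probability at least $1/2$, returns one of the following:
\begin{itemize}
\item[(i)] a $\lambda$-split of $M$, defined by a quadratic inequality;
\item[(ii)] an affine change of coordinates after which $M$ is $K$-bounded, for a fixed $K=\poly(1/\lambda)$, and has variance at least $1/5$ in every direction.
\end{itemize}
\end{proposition}

\section{Lower Bounds}

In this section we prove Theorem~\ref{thm:lower}, using the hidden direction method of \cite{DKS17}.

\paragraph{Matching moments.} For $b\ge0$, consider the path on the vertices $0,1,\dots,k$ with edge weights $\sqrt1,\dots,\sqrt{k-1},b$. Let $J_b$ be its weighted adjacency matrix, and let $\nu_b$ be the spectral measure of $J_b$ at vertex $0$. The $i$-th moment of $\nu_b$ is $(J_b^i)_{00}$, the total weight of the closed walks of length $i$ from $0$. By the recurrence $zh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$, the moments of $\cN(0,1)$ are given by the same rule on the infinite path with weights $\sqrt1,\sqrt2,\dots$.

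The only closed walk of length at most $2k+1$ that reaches $k$ goes straight there and back. So $\nu_b$ and $\cN(0,1)$ have the same moments up to order $2k+1$, except that the moments of order $2k$ differ by $(k-1)!\,(b^2-k)$. It follows that $\nu_0$, which has $k$ atoms, matches $2k-1$ Gaussian moments, and that
$$(1-\eta)\,\nu_0+\eta\,\nu_{\sqrt{k/\eta}}$$
matches $2k+1$ Gaussian moments.

Smooth both distributions by the map $z\mapsto\rho z+\sqrt{1-\rho^2}\,z'$, where $z'\sim\cN(0,1)$ is independent and $\sqrt{1-\rho^2}=1/(300k)$. This preserves the matched moments. Let $M_v$ be the distribution that is the smoothed $\nu_0$ along the unit vector $v$ and an independent standard Gaussian on $v^\perp$. It is a mixture of $k$ Gaussians. In case (i), put $F_v=M_v$ and $e=k$. In case (ii), define $F_v$ in the same way from the second distribution and put $e=k+1$. Then $F_v$ is an $\eta$-corruption of $M_v$ in Huber's model.

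In both cases $dF_v/dN=1+f_v$, where $f_v(x)=\sum_{i\ge2e}\alpha_ih_i(v\cdot x)$. The number $\chi=\sum_i\alpha_i^2$ does not depend on $d$. It is finite because all the univariate components have variance less than $1$. Hence
$$|\ip{f_v}{f_{v'}}|=\Big|\sum_i\alpha_i^2(v\cdot v')^i\Big|\le\chi|v\cdot v'|^{2e}.$$

\paragraph{Many distant instances.} Let $c_0=\beta/(4e)$. For large $d$, a random choice gives a set $V$ of at least $\exp(d^{2c_0}/5)$ unit vectors whose pairwise inner products are at most $d^{c_0-1/2}$ in absolute value. For distinct $v,v'\in V$ we get $|\ip{f_v}{f_{v'}}|\le\chi d^{-e+\beta/2}\le1/(4t)$.

Consider the event that $v\cdot x$ is within $1/(100k)$ of $\rho z$ for some atom $z$ of $\nu_0$. It has probability at least $0.99$ under $M_v$. Under $M_{v'}$ the density of $v\cdot x$ is at most $1/2$, so it has probability at most $0.01$. Thus no hypothesis is within $0.4$ of both $M_v$ and $M_{v'}$.

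\paragraph{The oracle.} The rest is the argument of \cite{FGR17}. The oracle answers a query $\phi$ with $\pi_0=\E_N\phi$ whenever this is allowed. Suppose that it is not allowed for $F_v$, and let $\pi_v=\E_{F_v}\phi$. Then
$$\Var_N\phi\le\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+|\pi_v-\pi_0|<2t(\pi_v-\pi_0)^2 .$$
Suppose this happens for $s\ge1$ vectors $v\in V$. Sum the identities $\pi_v-\pi_0=\ip{\phi-\pi_0}{f_v}$ with suitable signs and apply Cauchy--Schwarz. This gives $s^2/(2t)\le s\chi+s^2/(4t)$, so $s\le4t\chi$.

Fix the random choices of the algorithm. For all but $4t\chi\,2^{d^{c_0}}=o(|V|)$ vectors $v$, it receives only the answers of $N$, and so returns the same hypothesis. That hypothesis is correct for at most one $v$. The success probability for a random $v\in V$ is therefore $o(1)$. \qed

\appendix
\section{Omitted Details from Sections 2--4}\label{app}

We use the following published results.

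\begin{fact}[\cite{KMV10}]\label{fact:zeros}
A nonzero linear combination of $\ell$ univariate Gaussian densities with distinct variances has at most $2(\ell-1)$ zeros.
\end{fact}

\begin{fact}[\cite{MV10}]\label{fact:mv}
Consider a mixture of $k'\le k$ Gaussians on $\R^D$ whose weights and pairwise total variation distances are at least $a$. There is an algorithm that, given $k'$ and $a$, uses $\poly(D/a)$ clean samples and time. With probability $9/10$ it returns $k'$ Gaussians that, in some order, are within total variation distance $a$ of the components.
\end{fact}

\begin{fact}[see \cite{AAL23}]\label{fact:tv}
Let $G=\cN(\mu,\Sigma)$ and $G'=\cN(\mu',\Sigma')$, and put
$$\theta=\|\Sigma^{-1/2}(\mu'-\mu)\|_2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.$$
Then $\dtv(G,G')=O(\theta)$. If $\dtv(G,G')$ is below an absolute constant, then also $\theta=O(\dtv(G,G'))$.
\end{fact}

\begin{fact}[Scheff\'e tournament \cite{DL01}]\label{fact:select}
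Suppose we are given $L\ge2$ mixtures of Gaussians, one of which is within $\eps$ of $F$ in total variation distance. From $O(\log L/\eps^2)$ samples of $F$ we can select, in polynomial time and with probability $0.99$, one that is within $O(\eps)$ of $F$.
\end{fact}

To \emph{guess} an element of a set means to choose it uniformly at random. Every subroutine draws fresh samples, and it is stopped if it exceeds its sample or time bound.

\subsection{Proof of Theorems~\ref{thm:robust} and~\ref{thm:clean}}

We first deduce the theorems from Propositions~\ref{prop:bounded} and~\ref{prop:split}. It is enough to construct a procedure $\textsc{Learn}_k$ that has the stated guarantees with success probability $\eps^C$ in place of $9/10$. Indeed, we can run it $\poly(1/\eps)$ times, apply Fact~\ref{fact:select}, and rescale $\eps$.

We use induction on $k$. Let $\eta'\le\eps/4$ be a corruption rate, polynomial in $\eps$, that $\textsc{Learn}_{k'}$ tolerates at accuracy $\eps/4$ for every $k'<k$. Put $w_0=\eta'/2$ and $\lambda=w_0\eta'/20$. We take $\eta\le\lambda$ small enough for the two calls to the propositions below. This bound is polynomial in $\eps$.

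\medskip\noindent{\bf A Small Weight.} If $k\ge2$, guess whether some weight is less than $w_0$. If so, deleting that component leaves a mixture of $k-1$ Gaussians within $w_0$ of $M$ and within $\eta'$ of $F$, and we call $\textsc{Learn}_{k-1}$. From now on, assume that all weights are at least $w_0$. We run the algorithm of Proposition~\ref{prop:split}.

\medskip\noindent{\bf Case of a Split.} Suppose we have a $\lambda$-split $\Omega$ with index set $J$. Write $\sum_{j\in J}w_jG_j=w_JM_J$, where $M_J$ is a probability distribution. The restriction of $F$ to $\Omega$ is within $2\eta+\lambda\le3\lambda$ of $w_JM_J$ in $L^1$. Therefore $F(\Omega)\ge w_0/2$ and
$$\dtv\big(F(\cdot\mid\Omega),M_J\big)\le3\lambda/w_0\le\eta'.$$
The same holds for the complements of $\Omega$ and $J$. Guess $|J|$, and learn the two smaller mixtures to accuracy $\eps/4$ using rejection sampling. Combine them with a weight guessed from $[0,1]$. If this weight is within $\eps/4$ of $w_J$, the result is within $\eps$ of $M$.

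\medskip\noindent{\bf Case of a Bounded Mixture.} Otherwise we pass to the new coordinates. Put $L=2/\lambda$, $\kappa=L^{-2k}/9$ and $\zeta=c\,\eps\kappa^2$, and run the algorithm of Proposition~\ref{prop:bounded}. Assume that it succeeds.

If $\widehat\Sigma_j\succeq2\kappa^2I$ for all $j$, then $\Sigma_j\succeq\kappa^2I$ for all $j$. By Fact~\ref{fact:tv}, the estimated mixture is within $C\zeta/\kappa^2\le\eps$ of $M$, and we return it.

If not, we find an index $j_0$ and a unit vector $v$ with $v^T\widehat\Sigma_{j_0}v<2\kappa^2$. Let $\ell(x)=v\cdot(x-\widehat\mu_{j_0})$ and $r_j=(\E_{G_j}\ell^2)^{1/2}$. Then $r_{j_0}\le3\kappa$. Also $\max_jr_j>1/3=3\kappa L^{2k}$, because $\sum_jw_jr_j^2\ge\Var_M(\ell)\ge1/5$. So one of the $k$ intervals $(3\kappa L^{2i},3\kappa L^{2i+2})$, $0\le i<k$, contains no $r_j$, and there are values $r_j$ on both sides of it. Guess this $i$, and let
$$\Omega=\{x:|\ell(x)|\le3\kappa L^{2i+1}\}.$$
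If $r_j$ lies below the interval, Markov's inequality gives $G_j(\Omega)\ge1-L^{-2}$. If $r_j$ lies above it, then $G_j(\Omega)\le2/L$, because a Gaussian variable with second moment $1$ has density at most $1$ on $[-1/8,1/8]$. Thus $\Omega$ is a $\lambda$-split, and we proceed as in the previous case.

\medskip

For $k=1$ no split exists, so a successful run returns a hypothesis without recursing. This is the base of the induction. In general there are boundedly many guesses and subroutine calls, and each succeeds with probability at least $\eps^C$.

It remains to count samples, omitting factors of $\log(2d)\poly(1/\eps)$. Proposition~\ref{prop:split} takes $d^2$. The recursive calls are to robust algorithms for at most $k-1$ components, so they take at most $d^k$. Proposition~\ref{prop:bounded} takes $d^{k+1}$, which proves Theorem~\ref{thm:robust}. That proposition is applied to an affine image of $F$ itself. So if $F=M$ and $k\ge2$, it takes only $d^k$, which proves Theorem~\ref{thm:clean}. \qed

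\subsection{Robust Moment Estimation: Proof of Proposition~\ref{prop:summary}}

We first state the condition that the clean samples must satisfy.

\begin{definition}
Let $\varphi:\R\to\R$ be $1$-Lipschitz. An empirical distribution $S$ is \emph{$(m,\xi,\varphi)$-good} for $M$ if $|\E_S\varphi(q)-\E_M\varphi(q)|\le\xi$ for all $q\in\cQ_m$.
\end{definition}

\begin{lemma}\label{lem:good}
Let $M$ be $K$-bounded, let $1\le m\le k+1$, and fix $\varphi$. The empirical distribution of $n\ge d^m\log(2d)(K/\xi)^C$ clean samples is $(m,\xi,\varphi)$-good with probability at least $1-\xi$.
\end{lemma}

We prove this in Section~\ref{app:good}. Below, $\xi$ is a sufficiently high power of $\delta/K$.

\medskip\noindent{\bf Clean Samples.} Take $m=k\ge2$. Goodness for $\varphi(z)=z$ says that $\|\E_SHH^T-\E_MHH^T\|_2\le\xi$. By Lemma~\ref{lem:compare}, the functional $\E_M$ on $\cP_{2k}$ equals $\ip f\cdot$ for some $f\in\cP_{2k}$ with $\|f\|\le B$ and $\E_Nf=1$. So convex programming finds $g\in\cP_{2k}$ with
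$$\E_Ng=1,\qquad\|g\|\le3B,\qquad\|\E_N[gHH^T]-\E_SHH^T\|_2\le2\xi.$$
Then $|\ip g{pp'}-\E_M[pp']|\le3\xi\|p\|\|p'\|$ for all $p,p'\in\cP_k$. Both parts of Definition~\ref{def:summary} follow.

\medskip\noindent{\bf Corrupted Samples.} We analyze Algorithm~\ref{alg:moment}. Let $m=k+1$ and $z_0=9^mB^2/\xi$, and suppose that $200\eta z_0\le\xi$. We may assume that $S$ is good for the functions $|z-1|$ and $\min(z,z_0)$. We may also assume that no clean point has norm more than $Kn$, so that the initial pruning affects only outliers.

By Lemma~\ref{lem:compare}, every $q\in\cQ_m$ satisfies
$$\E_S|q-1|\le\E_M|q-1|+\xi\le B\sigma(q)+\xi.$$
Hence every filtering step is safe, and Lemma~\ref{lem:safe} applies. When the algorithm stops, the value of (\ref{eq:minimax}) is at most $5\xi/2$, so the value attained by $g_0$ is at most $3\xi$. Since $P$ has mass at most $1$, this gives $\int q\,dP\le\ip gq+3\xi$ for all $q\in\cQ_m$. On the other hand, $\E_Mq^2\le9^mB^2$, and so
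$$\int q\,dP\ \ge\ \E_S\min(q,z_0)-200\eta z_0\ \ge\ \E_Mq-\frac{\E_Mq^2}{z_0}-2\xi\ \ge\ \E_Mq-3\xi .$$
We conclude that
\begin{equation}\label{eq:onesided}
\E_M[p^2]\le\ip g{p^2}+6\xi\|p\|^2\qquad\text{for all }p\in\cP_{k+1}.
\end{equation}
This gives part (ii) of Definition~\ref{def:summary}. We also have $\E_Ng=1$ and $\|g\|\le1+2B\le3B$.

For part (i), define the linear functional $\Lambda(f)=\ip gf+7\xi\,\E_Nf-\E_Mf$. By (\ref{eq:onesided}), the form $\Lambda(pp')$ is an inner product on $\cP_m$. Fix a unit vector $v$, let $t=v\cdot x$, and put $a_i=\Lambda(t^{2i})>0$ for $0\le i\le m$. Then $a_0=7\xi$ and $a_m\le CB$. Cauchy--Schwarz gives $a_i^2\le a_{i-1}a_{i+1}$, and therefore
$$a_i\le a_0^{1-i/m}a_m^{i/m}\le CB\xi^{1/m}\qquad\text{for }i\le k.$$
It also gives $|\Lambda(t^{2i+1})|\le\sqrt{a_ia_{i+1}}$ for $i<k$. Thus $|\ip g{t^i}-\E_Mt^i|\le CB\xi^{1/m}\le\delta$ for all $i\le2k$. \qed

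\subsection{From Moments to Parameters: Proof of Proposition~\ref{prop:bounded}}

\subsubsection{Structural Lemmas}

We start in one dimension.

\begin{lemma}\label{lem:oned}
Let $D=\sum_{j=1}^kw_j\cN(a_j,1+b_j)$, where $w_j\ge1/K$ and $|a_j|,|b_j|\le K$. If $|\E_Dh_i|\le\delta$ for $1\le i\le2k$, then $|a_j|,|b_j|\le K^C\delta^c$ for all $j$.
\end{lemma}
\begin{proof}
The number $\E_Dh_i/\sqrt{i!}$ is the coefficient of $z^i$ in $\sum_jw_j\exp(a_jz+b_jz^2/2)$. Consider the polynomials
$$\Phi=\sum_{i=1}^{2k}(\E_Dh_i)^2,\qquad\Psi=\sum_jw_j(a_j^2+b_j^2)$$
on the compact set where $w$ is any probability vector and $|a_j|,|b_j|\le1/2$.

We claim that $\Phi=0$ implies $\Psi=0$. Let $f$ be the density of $D$ minus that of $\cN(0,1)$. It is a combination of $k+1$ Gaussian densities. Its sign changes survive a small perturbation that makes the variances distinct, so by Fact~\ref{fact:zeros} it has at most $2k$ of them. Hence there is a nonzero polynomial $p$ of degree at most $2k$ with $pf\ge0$. If $\Phi=0$, then $\int pf=0$, so $f=0$. Distinct Gaussian densities are linearly independent, so every component of positive weight is $\cN(0,1)$. This proves the claim.

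The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} says that on a compact semialgebraic set, such an inclusion of zero sets implies $\Psi\le C\Phi^c$. Now take the parameters in the lemma, and replace $(a_j,b_j)$ by $(\rho a_j,\rho^2b_j)$ with $\rho=1/(2K)$. This moves them into the compact set and multiplies $\E_Dh_i$ by $\rho^i$. Therefore $\rho^4w_j(a_j^2+b_j^2)\le C\delta^c$.
\end{proof}

Next we show that a direction with little influence on a summary has little effect on any component.

\begin{lemma}\label{lem:directions}
Let $g$ be a $\delta$-summary of $M$, with $\delta\le K^{-C}$. Let $U_0$ be the span of the eigenvectors of $\Gamma=\E_N[\nabla g\nabla g^T]$ with eigenvalue greater than $\delta^2$. Then $\dim U_0\le CB^2/\delta^2$, and every unit vector $v\perp U_0$ satisfies
$$|\mu_j\cdot v|,\ \|\Delta_jv\|_2\le K^C\delta^c\qquad\text{for all }j.$$
\end{lemma}
\begin{proof}
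The Hermite expansion of $g$ gives $\tr\Gamma\le(2k+2)\|g\|^2$, which bounds the dimension.

Let $t=v\cdot x$. We have $\|\partial_vg\|^2=v^T\Gamma v\le\delta^2$. By the Gaussian Poincar\'e inequality in the variable $t$, the polynomial $g$ is within $\delta$ of its average over $t$. So
\begin{equation}\label{eq:influence}
|\ip gf|\le\delta\|f\|\qquad\text{whenever the Gaussian average of $f$ over $t$ is identically zero.}
\end{equation}
Taking $f=h_i(t)$ and using Definition~\ref{def:summary}(i), we get $|\E_Mh_i(t)|\le C\delta$ for $1\le i\le2k$. By Lemma~\ref{lem:oned}, the numbers $a_j=\mu_j\cdot v$ and $b_j=v^T\Delta_jv$ are at most $K^C\delta^c$ in absolute value.

Now let $u\perp v$ be any unit vector, and put $y=u\cdot x$ and $e_j=u^T\Delta_jv$. Apply part (ii) of Definition~\ref{def:summary} to $p=yt$, apply part (i) to $y^2$, and then use (\ref{eq:influence}). This gives
$$\E_M[y^2(t^2-1)]\le\ip g{y^2(t^2-1)}+2\delta\le C\delta.$$
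For each component,
$$\E_{G_j}[y^2(t^2-1)]=2e_j^2+4(\mu_j\cdot u)a_je_j+(a_j^2+b_j)\,\E_{G_j}[y^2]\ \ge\ 2e_j^2-K^C\delta^c.$$
Hence $\sum_jw_je_j^2\le K^C\delta^c$. Since $w_j\ge1/K$ and $u$ is arbitrary, this bounds the part of $\Delta_jv$ orthogonal to $v$. The part along $v$ is $b_j$.
\end{proof}

This lemma controls $\Delta_j$ outside $U_0$ only in spectral norm. To reach the Frobenius norm, we test with quadratic forms whose eigenvalues are all small. For matrices, $\ip\cdot\cdot$ is the Frobenius inner product. Regard $T=\E_N[\nabla^4g]$ as a self-adjoint operator on symmetric matrices. Its Hilbert--Schmidt norm is at most $\sqrt{24}\,\|g\|\le15B$.

\begin{lemma}\label{lem:quadratic}
For every symmetric matrix $A$,
\begin{align}
\Big|\E_M[p_A^2]-2\|A\|_F^2-\sum_jw_j\ip A{\Delta_j}^2\Big|&\le K^C\|A\|_2\|A\|_F,\label{eq:quad1}\\
\sum_jw_j\ip A{\Delta_j}^2&\le\ip A{TA}+K^C\|A\|_2\|A\|_F+2\delta\|A\|_F^2.\label{eq:quad2}
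\end{align}
\end{lemma}
\begin{proof}
Under $\cN(\mu,I+\Delta)$, the polynomial $p_A$ has mean $\ip A\Delta+\mu^TA\mu$ and variance
$$2\|A\|_F^2+4\ip{A^2}\Delta+2\tr(A\Delta A\Delta)+4\mu^TA(I+\Delta)A\mu.$$
In the resulting second moment, every term other than $2\|A\|_F^2$ and $\ip A\Delta^2$ is at most $K^C\|A\|_2\|A\|_F$ in absolute value. This proves (\ref{eq:quad1}).

The Hermite expansion of $p_A^2$ is $2\|A\|_F^2+4p_{A^2}$ plus a part of degree four. By Gaussian integration by parts, the inner product of $g$ with that part is $\ip A{TA}$. Since $\|p_{A^2}\|\le\sqrt2\,\|A\|_2\|A\|_F$, we get
$$\ip g{p_A^2}\le2\|A\|_F^2+CB\|A\|_2\|A\|_F+\ip A{TA}.$$
Now (\ref{eq:quad2}) follows from (\ref{eq:quad1}), Definition~\ref{def:summary}(ii), and $\|p_A\|^2=2\|A\|_F^2$.
\end{proof}

\subsubsection{The Algorithm and Its Analysis}

Let $\theta$ be a sufficiently high power of $\zeta/K$, and put $\gamma=\theta^3$. Then let $\delta\le\theta$ be a power of $\zeta/K$ so high that Lemma~\ref{lem:directions} applies and its bound is at most $\gamma$. Compute a $\delta$-summary $g$ by Proposition~\ref{prop:summary}. All later steps use only $\poly(K/\zeta)$ samples. We choose the bound on $\eta$ last, so that with probability $0.99$ these samples coincide with clean ones.

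\medskip\noindent{\bf Two Small Subspaces.} Let $Y_1,\dots,Y_r$ be orthonormal eigenvectors of $T$ for all its eigenvalues greater than $\theta$. They are symmetric matrices, and $r\le(15B/\theta)^2$. Let $U\subseteq\R^d$ be spanned by $U_0$ and by the eigenvectors of the $Y_i$ whose eigenvalues exceed $\gamma$ in absolute value. Then $\dim U\le\dim U_0+r/\gamma^2=\poly(K/\zeta)$.

Let $\Pi$ be the orthogonal projection onto $U$. The map $\mathcal R(A)=A-\Pi A\Pi$ is an orthogonal projection on symmetric matrices. Put $D_j=\mathcal R(\Delta_j)$ and $Z_i=\mathcal R(Y_i)$. Since $\mathcal R(A)=A(I-\Pi)+(I-\Pi)A\Pi$, we have
$$\|D_j\|_2\le2\gamma,\qquad\|Z_i\|_2\le2\gamma,\qquad\|\mu_j-\Pi\mu_j\|_2\le\gamma.$$
Define the linear map $Z(\alpha)=\sum_i\alpha_iZ_i$ on $\R^r$. Let $W$ be the span of its left singular vectors with singular value greater than $\theta$. Every $A\in W$ equals $Z(\alpha)$ for some $\alpha$ with $\|\alpha\|_2\le\|A\|_F/\theta$. Hence
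\begin{equation}\label{eq:flat}
\|A\|_2\le2\gamma\sqrt r\,\|A\|_F/\theta\le30B\theta\,\|A\|_F\qquad\text{for all }A\in W.
\end{equation}

We claim that each $D_j$ is within $K^C\theta^{1/4}$ of $W$ in Frobenius norm. Let $A$ be the component of $D_j$ orthogonal to $W$. Then $\|A\|_F\le K$, and $\|A\|_2\le K^C\theta$ by (\ref{eq:flat}). Since $\mathcal R(A)=A$ and $A\perp W$,
$$\ip A{\Delta_j}=\ip A{D_j}=\|A\|_F^2,\qquad\sum_i\ip A{Y_i}^2=\sum_i\ip A{Z_i}^2\le\theta^2K^2.$$
The second bound gives $\ip A{TA}\le\theta K^2+15B\theta^2K^2$. So (\ref{eq:quad2}) yields $w_j\|A\|_F^4\le K^C\theta$, which proves the claim.

\medskip\noindent{\bf Recovering the Matrices $D_j$.} By (\ref{eq:quad1}) and (\ref{eq:flat}), the quadratic form $A\mapsto\E_M[p_A^2]-2\|A\|_F^2$ on $W$ is within $K^C\theta$, in spectral norm, of the form
$$A\mapsto\sum_jw_j\ip A{D_j}^2.$$
The second form is positive semidefinite and has rank at most $k$. We estimate the first form to within $\theta$ by averaging $p_Ap_{A'}$ over the samples, for $A,A'$ in an orthonormal basis of $W$. By Lemma~\ref{lem:compare} and Chebyshev's inequality, $\poly(K/\zeta)$ samples achieve this with probability $0.99$.

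Let $W_0$ be spanned by the top $k$ eigenvectors of the estimate, or let $W_0=W$ if $\dim W\le k$. By Weyl's inequality, the other eigenvalues are at most $K^C\theta$. So $w_j\ip A{D_j}^2\le K^C\theta$ for every unit $A\in W$ orthogonal to $W_0$. It follows that each $D_j$ is within $K^C\theta^{1/4}\le\zeta/4$ of $W_0$.

Guess $\widehat D_1,\dots,\widehat D_k$ from the ball of radius $2K$ in $W_0$, and guess $\widehat w$ from the simplex. Since $\dim W_0\le k$, with probability at least $(\zeta/K)^C$ we have $\|\widehat D_j-D_j\|_F\le\zeta/2$ and $|\widehat w_j-w_j|\le\zeta$ for all $j$.

\medskip\noindent{\bf Recovering the Parameters on $U$.} Project the samples onto $U$ and add independent standard Gaussian noise in $U$. The result is a mixture whose components $G_j'$ have means $\Pi\mu_j$ and covariances $2I_U+\Pi\Delta_j\Pi$. These covariances lie between $I_U$ and $(K+2)I_U$.

The components need not be separated, so we look for a gap among their distances. Let $n(a)$ be the sample bound of Fact~\ref{fact:mv} in dimension $\dim U$. Put $a_0=c\zeta/K$ and $a_{i+1}=\min\{a_i/2,\,1/(100\,n(a_i))\}$ for $0\le i\le k^2$. All these numbers are at least $(\zeta/K)^C$. For some $i\le k^2$, no distance $\dtv(G'_j,G'_{j'})$ lies in $[a_{i+1},a_i)$.

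Choose a maximal set of components with pairwise distances at least $a_i$. Every other component is within $a_{i+1}$ of a chosen one, and we move its weight there. The resulting mixture satisfies the hypothesis of Fact~\ref{fact:mv} with $a=a_i$. Moreover, $n(a_i)$ samples from it can be coupled to agree with ours with probability $0.99$.

Guess $i$ and the number of chosen components, and run the algorithm of Fact~\ref{fact:mv}. For each $j$, guess which output corresponds to $G_j'$. With probability at least $c$, every $G'_j$ receives an estimate within $2a_0$ in total variation distance. By Fact~\ref{fact:tv}, this gives $\Pi\mu_j$ and $\Pi\Delta_j\Pi$ to within $\zeta/2$ in Euclidean and Frobenius norm.

Finally, $\|\mu_j-\Pi\mu_j\|_2\le\zeta/2$ and $\Sigma_j=I+\Pi\Delta_j\Pi+D_j$. Substituting our estimates gives the required $\widehat\mu_j$ and $\widehat\Sigma_j$. \qed

\subsection{Splitting or Normalizing: Proof of Proposition~\ref{prop:split}}

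Let $S_j$ be the empirical distribution of the clean samples that come from $G_j$. We may assume that there are between $w_jn/2$ and $2w_jn$ of them. Apply Lemma~\ref{lem:good} to $S_j$, in coordinates where $G_j=N$, with $m=2$, $\xi=1/(100k)$, and the functions $z$ and $\min(z,3)$. An affine function $\ell$ with $\E_{G_j}\ell^2=1$ has $\E_{G_j}\min(\ell^2,3)\ge1-\E_{G_j}\ell^4/12\ge3/4$. So with probability $9/10$, for all $j$, all such $\ell$ and all $p\in\cP_2$,
\begin{equation}\label{eq:component}
\E_{S_j}[p^2]\le2\,\E_{G_j}[p^2],\qquad\E_{S_j}\min(\ell^2,3)\ge5/8.
\end{equation}
Put $s=80\lambda^{-3/2}$ and $R=100ks$, and run Algorithm~\ref{alg:split}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Loop
\State Change coordinates so that $P$, normalized to mass $1$, has mean $0$ and covariance $I$.
\State Find the symmetric $A$ with $\|A\|_F=1$ that maximizes $\int p_A^2\,dP$.
\If{$\int p_A^2\,dP\le20R^2$} \Return the current coordinates.
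\EndIf
\State Let $a$ be the least number with $P(p_A\le a)\ge\lambda/8$, and $b$ the greatest with $P(p_A\ge b)\ge\lambda/8$.
\If{$b-a\ge R$} \Return $\{x:p_A(x)>t\}$, for $t$ uniform in $[a,b]$.
\EndIf
\State Filter with the score $(p_A-a)^2$.
\EndLoop
\end{algorithmic}
\caption{Filter that splits or normalizes a mixture}\label{alg:split}
\end{algorithm}

\noindent{\bf One Iteration.} Suppose that all earlier steps were safe. By (\ref{eq:component}) and Lemma~\ref{lem:safe}, every affine function $\ell$ satisfies
$$\int\ell^2\,dP\ge\Big(\frac{5\lambda}{16}-600\eta\Big)\E_{G_j}\ell^2\ge\frac\lambda4\,\E_{G_j}\ell^2 .$$
So the change of coordinates exists, and after it $\Sigma_j+\mu_j\mu_j^T\preceq(4/\lambda)I$. For every symmetric $A$ with $\|A\|_F=1$ we then have
$$\Var_{G_j}(p_A)=2\|\Sigma_j^{1/2}A\Sigma_j^{1/2}\|_F^2+4\|\Sigma_j^{1/2}A\mu_j\|_2^2\le96/\lambda^2.$$
Write $m_j=\E_{G_j}p_A$. By Chebyshev's inequality and (\ref{eq:component}), the event $|p_A-m_j|>s$ has probability at most $\lambda/32$ under both $G_j$ and $S_j$. Lemma~\ref{lem:safe} now gives
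\begin{equation}\label{eq:clusters}
P\big(|p_A-m_j|\le s\big)>\lambda/8\ \text{ for each }j,\qquad P\big(|p_A-m_j|>s\text{ for all }j\big)<\lambda/8.
\end{equation}
For the matrix $A$ chosen by the algorithm, the first inequality places every $m_j$ in $[a-s,b+s]$. The second shows that $\min_jm_j\le a+s$ and $\max_jm_j\ge b-s$.

Suppose that $b-a\ge R$. With probability at least $1-(2k+2)s/R\ge0.96$, the threshold $t$ is more than $s$ away from $a$, $b$ and every $m_j$. Then there are means on both sides of $t$, and the returned set is a $\lambda$-split.

Suppose instead that the algorithm filters. Then $|m_j-a|\le2R$ for all $j$, so $\E_S(p_A-a)^2\le10R^2$ by (\ref{eq:component}). Since $\int p_A\,dP=0$, we have $\int(p_A-a)^2\,dP\ge\int p_A^2\,dP>20R^2$. So the step is safe.

\medskip\noindent{\bf Termination with Coordinates.} In this case $\int p_A^2\,dP\le20R^2$ for every symmetric $A$ with $\|A\|_F=1$. The first inequality in (\ref{eq:clusters}) gives
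$$|\ip A{\Delta_j+\mu_j\mu_j^T}|=|m_j|\le s+\sqrt{160R^2/\lambda}.$$
Together with $\|\mu_j\|_2^2\le4/\lambda$, this shows that $M$ is $K$-bounded for some $K=\poly(1/\lambda)$.

For the variance, let $v$ be a unit vector, and let $\ell(x)=v\cdot x-\E_M[v\cdot x]$. The integral $\int\ell^2\,dP$ is at least the mass of $P$, which is at least $0.9$. Taking $A=vv^T$ shows that $\int\ell^4\,dP\le\poly(1/\lambda)$. By Cauchy--Schwarz and the bound on $\eta$, the measure $P_{\rm out}$ contributes at most $0.1$ to $\int\ell^2\,dP$. By (\ref{eq:component}), $P_{\rm in}$ contributes at most $4\,\E_M\ell^2$. Hence $\Var_M(v\cdot x)\ge1/5$. \qed

\subsection{Proofs of Lemmas~\ref{lem:compare} and~\ref{lem:good}}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
It is enough to consider one component $G=\cN(\mu,I+\Delta)$. For a multi-index $\alpha$, let $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. The Hermite generating function gives
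$$\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\,\E_Gh_\alpha=\exp\big(\mu\cdot z+z^T\Delta z/2\big).$$
Write the part of degree $i$ as $\ip{T_i}{z^{\otimes i}}$, with $T_i$ a symmetric tensor. Then $\sum_{|\alpha|=i}(\E_Gh_\alpha)^2=i!\,\|T_i\|_F^2$. The tensor $T_i$ is the symmetrization of
$$\sum_{l\le i/2}\frac{\mu^{\otimes(i-2l)}\otimes\Delta^{\otimes l}}{(i-2l)!\,l!\,2^l},$$
so $\|T_i\|_F\le(i+1)K^i$. By Cauchy--Schwarz, $|\E_Gf|\le K^C\|f\|$ for all $f\in\cP_{4k+4}$. Take $f=p^2$ and use $\|p^2\|\le3^{2k+2}\|p\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $H_1,\dots,H_n$ be the values of $H$ at the clean samples. Let $\epsilon_i$ be independent random signs, and put $\rho=\E\|\frac1n\sum_i\epsilon_iH_iH_i^T\|_2$. Symmetrization and the contraction principle \cite{LT91} give
$$\E\sup_{q\in\cQ_m}|\E_S\varphi(q)-\E_M\varphi(q)|\le4\rho.$$
Rudelson's inequality \cite{Rud99} states that, for fixed vectors $y_i\in\R^D$,
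$$\E_\epsilon\Big\|\sum_i\epsilon_iy_iy_i^T\Big\|_2\le O\big(\sqrt{\log D}\big)\max_i\|y_i\|_2\,\Big\|\sum_iy_iy_i^T\Big\|_2^{1/2}.$$
By Lemma~\ref{lem:compare} and symmetrization, $\E\|\frac1n\sum_iH_iH_i^T\|_2\le B^2+2\rho$. So Cauchy--Schwarz gives
$$\rho^2\le\omega\,(B^2+2\rho),\qquad\text{where }\ \omega=\frac{C\log(2d)}n\,\E\max_i\|H_i\|_2^2.$$
Thus $\rho\le B\sqrt\omega+2\omega$.

For $|\alpha|\le m$ we have $h_\alpha(x)^2\le C\prod_i(1+x_i^2)^{\alpha_i}$, so $\|H(x)\|_2^2\le C(1+d+\|x\|_2^2)^m$. Gaussian tail bounds then give $\E\max_i\|H_i\|_2^2\le K^C(d+\log n)^m$. Writing $n=y\,d^m\log(2d)$, we obtain $\omega\le K^C(1+\log y)^m/y$. If $y$ is at least a sufficiently high power of $K/\xi$, then $4\rho\le\xi^2$. Markov's inequality completes the proof.
\end{proof}

\end{document}
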